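# EXACT D-OPTIMAL DESIGNS FOR POLYNOMIAL REGRESSION UNDER CONSTRAINTS: THE NUMBER OF SUPPORTING POINTS

Claude

*Autonomous unpublished manuscript*

## PREFACE

This paper concerns D-optimal design for polynomial regression with $m\ge2$ parameters on an interval, under $l\ge1$ cost constraints. We assume that the costs are analytic, that their derivatives satisfy a Chebyshev condition, and that the constraints are strictly feasible. A continuous optimal design then has at most $n=m+\lfloor l/2\rfloor$ supporting points. We find the corresponding bounds for exact designs. They are $2n-1$ for an arbitrary number of measurements, and $\min(n+l,\,2n-1)$ when the costs are fixed and the number of measurements is large enough. Examples with polynomial costs show that neither bound can be lowered for any $m$ and $l$.

## CONTENTS

Introduction
Exact Optimal Design for Arbitrary N
Exact Optimal Design for Large N
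Costs That Require Many Supporting Points
References

## INTRODUCTION

Every distinct setting of a controlled variable has to be prepared, so an experimenter wants to know how many settings an optimal experiment may need. The usual answers concern continuous designs, whose weights are arbitrary. A real experiment makes a whole number of measurements at each setting. Under cost constraints this changes the answer, and the difference need not disappear as the experiment grows.

We consider the model

$$y_i=\vartheta^Tf(z_i)+\varepsilon_i,\qquad f(x)=(1,x,\dots,x^{m-1})^T,\qquad z_i\in X=[-1,1],\quad i=\overline{1,N},$$

with $m\ge2$ and uncorrelated errors of zero mean and equal variance. A *continuous design* is a probability measure $\xi$ on $X$. An *exact design* of size $N$ gives mass $1/N$ to each of $z_1,\dots,z_N$, repetitions being allowed. For costs $\varphi=(\varphi_1,\dots,\varphi_l)^T$, with the budgets already subtracted, the problem is

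$$\Psi(\xi)=-\ln\det M(\xi)\to\min,\qquad \Phi(\xi)=\int\varphi\,d\xi\le0,\tag{1}$$

where $M(\xi)=\int ff^Td\xi$. Vector inequalities hold componentwise, and optimal designs are understood to have finite $\Psi$. Throughout,

$$K=2m-2+l,\qquad n=m+\lfloor l/2\rfloor ,$$

so that $K=2n-2$ or $K=2n-1$.

Gaivoronski and Fedorov (1984) posed the exact problem and then passed to its continuous relaxation. In their Example 1 they showed that an optimal continuous design has at most $m+\lceil l/2\rceil$ supporting points if

$$1,\;x,\;\dots,\;x^{2m-2},\;\varphi_1,\;\dots,\;\varphi_l\tag{2}$$

is a Chebyshev system. Each constraint thus adds half a point. For later work on continuous designs, see Cook and Fedorov (1995) on constraints, and Yang (2010), Dette and Melas (2011), and Dette and Schorning (2013) on Chebyshev systems.

For exact designs without constraints, Salaevskii (1966) proved that the optimum has $m$ supporting points when $N$ is large (see also Gaffke 1987; Constantine, Lim, and Studden 1987). Exact designs with constraints have been studied mainly through algorithms (for instance, Harman, Bachratá, and Filová 2014; Filová and Harman 2018). We know of no earlier sharp bound on their support.

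Under assumptions (a) and (b) below, the largest possible numbers of supporting points are as follows, for all $m\ge2$ and $l\ge1$.

| Optimal design | Largest support |
|---|---|
| Continuous | $n$ |
| Exact, for any given $N\ge2n-1$ (Theorem 1) | $2n-1$ |
| Exact, for fixed costs and infinitely many $N$ (Theorems 2 and 3) | $\min(n+l,\,2n-1)$ |

The last line is the main result. For $l\le2m-2$ it equals $m+\lfloor 3l/2\rfloor$, so a constraint can add three halves of a point. Theorem 4 shows that large supports are not confined to special costs. For $l\ge2$, almost all costs in a certain open set require at least $l+2$ points for every large $N$.

The upper bounds need a stronger condition than the Chebyshev property of (2). The lower bounds use polynomial costs that satisfy both conditions.

## EXACT OPTIMAL DESIGN FOR ARBITRARY N

We use two assumptions.

(a) The costs are real analytic in a neighborhood of $X$. The derivative of any nontrivial linear combination of $x,\dots,x^{2m-2},\varphi_1,\dots,\varphi_l$ has at most $K-1$ zeros in $X$, counted with multiplicity.

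(b) Some continuous design has $\Phi(\xi)<0$.

Let $P_k$ denote the polynomials of degree at most $k$. Condition (a) holds whenever (2) is a basis of $P_K$. It also holds for $\varphi_j=e^{\theta_jx}-c_j$ with distinct nonzero $\theta_j$. By Rolle's theorem it implies that a nontrivial combination of (2) has at most $K$ zeros, counted with multiplicity.

The design in (b) can be made nonsingular by mixing, and then approximated by exact designs. Hence optimal exact designs exist for all large $N$, and their values of $\Psi$ stay bounded.

For a nonsingular design $\xi_0$ put

$$\psi(x,\xi_0)=m-f^T(x)M^{-1}(\xi_0)f(x).$$

This polynomial has degree exactly $2m-2$ and zero mean under $\xi_0$. The function $-\ln\det$ is strongly convex on bounded sets, so there is $c=c(m)>0$ such that, for every $\xi$,

$$\Psi(\xi)-\Psi(\xi_0)\ge\int\psi(x,\xi_0)\,d\xi+c\|M(\xi)-M(\xi_0)\|^2.\tag{3}$$

The substitution $x\mapsto x+t(1+x)$ multiplies $\det M$ by $(1+t)^{m(m-1)}$. Differentiation at $t=0$ gives

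$$\int(1+x)\,\psi'(x,\xi_0)\,d\xi_0=-m(m-1).\tag{4}$$

At a continuous optimum, some function $\psi+u^T\varphi$ with $u\ge0$ is nonnegative and vanishes on the support (Gaivoronski and Fedorov 1984). Its interior zeros are at least double, so the support has at most $\lfloor K/2\rfloor+1=n$ points. This is the usual count of Karlin and Studden (1966).

For exact designs we need a multiplier rule that requires no regularity of the constraints. The penalty argument below is standard (compare McShane 1973; Arutyunov 2000).

**LEMMA 1.** *Let the costs be twice continuously differentiable, and let $\xi_N$ be an optimal exact design with measurements $z_1,\dots,z_N$. Put $I=\{i:|z_i|<1\}$. There is a unit vector $(\lambda,v)\ge0$, with $v_j\Phi_j(\xi_N)=0$ for all $j$, for which $Q=\lambda\psi(\cdot,\xi_N)+v^T\varphi$ has the following properties.*

1. *$Q'(z_i)=0$ for $i\in I$. If $-1$ is a supporting point then $Q'(-1)\ge0$, and if $1$ is a supporting point then $Q'(1)\le0$.*

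2. *For all $\delta$ in some subspace $T\subset R^I$ of codimension at most $l$,*
$$\sum_{i\in I}\psi'(z_i,\xi_N)\,\delta_i=0,\tag{5}$$
$$\sum_{i\in I}Q''(z_i)\,\delta_i^2+\frac{\lambda}{N}\operatorname{tr}\Big[\Big(M^{-1}(\xi_N)\sum_{i\in I}\delta_i\,(ff^T)'(z_i)\Big)^2\Big]\ge0.\tag{6}$$

3. *$Q''\ge0$ at any interior point that carries at least $l+2$ measurements.*

*Proof.* Regard $\Psi$ and $\Phi$ as functions on $X^N$, and let $z=(z_1,\dots,z_N)$. Let $z^k$ minimize

$$\Psi(t)+k\sum_j\big(\Phi_j(t)^+\big)^4+|t-z|^4,\qquad t\in X^N.$$

The minimum is at most $\Psi(z)$. Hence any limit point $t$ of $z^k$ is feasible and satisfies $\Psi(t)+|t-z|^4\le\Psi(z)$. It follows that $z^k\to z$.

Put $u_j^k=4k(\Phi_j(z^k)^+)^3$. Let $T_k\subset R^I$ be the common kernel of the gradients of the $\Phi_j$ at $z^k$, taken in the coordinates $I$. These coordinates are interior for large $k$. On $T_k$, therefore, the gradient of $\Psi+|t-z|^4$ vanishes, and the Hessian of $\Psi+(u^k)^T\Phi+|t-z|^4$ is nonnegative.

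Pass to a subsequence along which $T_k$ and $(1,u^k)/|(1,u^k)|$ converge, and call the limits $T$ and $(\lambda,v)$. The derivatives of $|t-z|^4$ of first and second order tend to zero, so the last two statements become (5) and (6). The first order conditions in the separate coordinates give part 1. If $\Phi_j(z)<0$, then $u_j^k=0$ for large $k$, and so $v_j=0$.

For part 3, consider the displacements of $l+2$ coincident measurements that sum to zero. They form a space of dimension $l+1$, which contains a nonzero vector of $T$. For this vector the second term of (6) vanishes. ∎

**THEOREM 1.** *Under (a), an optimal exact design of any size has at most $2n-1$ supporting points. For all $m\ge2$, $l\ge1$ and $N\ge2n-1$ there are costs in $P_K$, satisfying (a) and (b), for which every optimal exact design of size $N$ has $2n-1$ supporting points.*

*Proof.* By Lemma 1 and (a) there are at most $K-1$ interior supporting points. This proves the bound when $K=2n-2$. Suppose that $K=2n-1$ and that there are $2n-2$ interior points. They are then all the zeros of $Q'$, and they are simple. So $Q'(-1)$ and $Q'(1)$ are nonzero and have the same sign, and at most one endpoint is in the support.

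For the second statement, let $\xi_0$ have one measurement at each of $2n-3$ distinct interior points. Divide the remaining measurements between the two endpoints, using both.

Such configurations are extremal for power sums (compare Ursell 1959; Arnold 1986), and we prove the form of this fact that we need. Let $\xi\ne\xi_0$ be an exact design of size $N$ with the same moments up to order $2n-3$. The function

$$D(x)=N(\xi-\xi_0)([-1,x]),\qquad -1<x<1,$$

is nonzero and takes integer values. It satisfies $N\int g\,d(\xi-\xi_0)=-\int g'D\,dx$. Thus $D$ is orthogonal to $P_{2n-4}$ and changes sign at least $2n-3$ times.

Now $D$ can decrease only at interior points of $\xi_0$, and only by one. A change from plus to minus uses two of these points, so there are at most $n-2$ such changes. Therefore $D$ has exactly $2n-3$ sign changes, and its last sign is plus. Integrating against the monic polynomial with a zero at each sign change gives $\int x^{2n-3}D\,dx>0$. So $\xi$ has a smaller moment of order $2n-2$ than $\xi_0$.

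Put $g_k=x^k-\int x^kd\xi_0$. For either parity of $l$, we have shown that $\xi_0$ is the only exact design of size $N$ with

$$\int g_k\,d\xi=0\quad(k<K),\qquad \int g_K\,d\xi\ge0.\tag{7}$$

For $\varepsilon>0$ define

$$\varphi_j=g_{2m-2+j}\quad(j<l),\qquad \varphi_l=-\psi(\cdot,\xi_0)-\sum_{j<l}\varphi_j-\varepsilon g_K .$$

Then (2) is a basis of $P_K$, and $\Phi(\xi_0)=0$. If (b) failed, separation would give $v\ge0$, $v\ne0$, with $v^T\varphi\ge0$ on $X$. This polynomial would vanish on the support of $\xi_0$ and have at least $4n-4>K$ zeros with multiplicity. So (b) holds.

For an optimal exact design $\xi$, inequality (3) gives

$$\varepsilon\int g_K\,d\xi\ \ge\ \sum_j|\Phi_j(\xi)|+c\|M(\xi)-M(\xi_0)\|^2 .$$

As $\varepsilon\to0$, every limit of optimal exact designs therefore satisfies (7) and equals $\xi_0$. For small $\varepsilon$ they all have at least $2n-1$ distinct points. ∎

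## EXACT OPTIMAL DESIGN FOR LARGE N

The costs in Theorem 1 depend on $N$. For fixed costs and large $N$ one expects the second term of (6) to be negligible. However, supporting points may approach one another, and the numbers $Q''(z_i)$ may then be small too. We handle this with a Bézout form (see Krein and Naimark 1981), which stays nondegenerate when zeros merge.

**THEOREM 2.** *Let (a) and (b) hold. There is $N_0$, depending on the problem, such that every optimal exact design of size $N\ge N_0$ has at most $\min(n+l,\,2n-1)$ supporting points.*

*Proof.* By Theorem 1 it is enough to show that there are at most $n+l-2$ interior supporting points. Suppose that for infinitely many $N$ an optimal design $\xi_N$ has $S\ge n+l-1$ of them. Call these distinct points $t_1,\dots,t_S$. Let $Q_N$ be given by Lemma 1, and write $\psi_N=\psi(\cdot,\xi_N)$.

We pass to subsequences without further notice. By Theorem 1 we may assume that $S$ is constant and that the supporting points, weights and multipliers converge. The limit design $\xi$ is nonsingular by (b). Put $\psi=\psi(\cdot,\xi)$. The functions $Q_N$ converge to a function $Q$ in a complex neighborhood of $X$. By (a), $Q'$ has $Z\le K-1\le2n-2$ zeros in $X$, counted with multiplicity.

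*Step 1. A nondegenerate form.* Choose a closed ellipse containing $X$ in its interior, on which the convergence is uniform and $Q'$ has no other zeros. By Rouché's theorem, on this ellipse

$$Q_N'=\sigma\,\omega_NR_N^2 .$$

Here $\sigma=\pm1$ is fixed, and $\omega_N$ is a real monic polynomial of degree $Z$. The function $R_N$ is analytic, has no zeros, and is positive on $X$. Moreover $\omega_N\to\omega$ and $R_N\to R$ uniformly, where $R$ has no zeros and all the zeros of $\omega$ lie in $X$.

Let $e(x)=(1,x,\dots,x^{Z-1})^T$, and define the symmetric matrix $B_N$ by

$$e^T(x)B_N\,e(t)=\sigma\,\frac{\omega_N(x)-\omega_N(t)}{x-t}.\tag{8}$$

Its limit $B$ has $\sigma$ on the antidiagonal and zeros below it. Scaling the remaining entries to zero keeps the matrix nonsingular and so preserves its signature. The number $\nu$ of positive eigenvalues of $B$ is therefore $Z/2$ for even $Z$, and $(Z+\sigma)/2$ for odd $Z$. In particular,

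$$\nu\le n-1,\qquad\text{and}\qquad \nu\le n-2\ \text{ if $Z$ is odd and }\sigma=-1.\tag{9}$$

Since $B$ is nonsingular, a subspace on which $y^TBy\ge0$ has dimension at most $\nu$.

*Step 2. Passage to the limit in Lemma 1.* Displace one measurement at each $t_k$ by $\delta_k$, and put

$$y=\sum_{k=1}^S\delta_kR_N(t_k)\,e(t_k)\in R^Z .$$

The $t_k$ are distinct zeros of $\omega_N$. Hence $\delta\mapsto y$ is injective, and (8) gives

$$y^TB_Ny=\sum_kQ_N''(t_k)\,\delta_k^2 .$$

For a polynomial $g$, let $a_N(g)\in R^Z$ be the coefficient vector of the Hermite interpolant of $g/R_N$ at the zeros of $\omega_N$. Then

$$\sum_k\delta_k\,g(t_k)=a_N^T(g)\,y .$$

By Hermite's contour formula, $a_N(g)$ converges to a vector $a(g)$. At each zero $x$ of $\omega$ we have $a^T(g)e(x)=g(x)/R(x)$.

The second term of (6) is thus $O(|y|^2/N)$, however close together the $t_k$ are. So (5) and (6) give

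$$a_N^T(\psi_N')\,y=0,\qquad y^TB_Ny\ge-O(|y|^2/N)$$

on a subspace of dimension at least $S-l\ge n-1$. A limit $Y$ of these subspaces satisfies

$$a^T(\psi')\,y=0,\qquad y^TBy\ge0\qquad(y\in Y).\tag{10}$$

It follows that $\dim Y=\nu=n-1$.

By (9), either $\sigma=1$ or $Z$ is even. The reflection $x\mapsto-x$ preserves all our assumptions, and for even $Z$ it reverses $\sigma$. We may therefore assume that $\sigma=1$.

*Step 3. The contradiction.* By (4), $\xi$ has a supporting point $x_0>-1$ with $\psi'(x_0)\ne0$. There are supporting points $s_N\to x_0$ of $\xi_N$ carrying $r_N$ measurements, with $r_N/N$ bounded away from zero.

Suppose first that the $s_N$ are interior. In addition to the displacements of Step 2, move each of the other $r_N-1$ measurements at $s_N$ by $\delta_0/(r_N-1)$. Now (5) and (6) give

$$a_N^T(\psi_N')\,y+\psi_N'(s_N)\,\delta_0=0,\qquad y^TB_Ny\ge-O\big((|y|^2+\delta_0^2)/N\big)$$

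on a subspace of pairs $(y,\delta_0)$ of dimension at least $n$. On a limit subspace $y^TBy\ge0$, so its projection on the $y$-space has dimension at most $n-1$. The limit subspace therefore contains $(0,1)$. This gives $\psi'(x_0)=0$, a contradiction.

Suppose next that $s_N=x_0=1$. Then $Q_N'(1)\le0$, so the monic polynomial $\omega_N$ has a real zero $\rho_N\ge1$. Necessarily $\rho_N\to1$, and $\omega(1)=0$. By (8), $e^T(\rho_N)B_Ne(t_k)=0$ for all $k$. Hence $e^T(1)By=0$ for $y\in Y$. Also

$$e^T(1)Be(1)=\omega'(1)\ge0,$$

because all the zeros of $\omega$ lie in $X$. Thus $B$ is nonnegative on the span of $Y$ and $e(1)$. Since $\dim Y=\nu$, we must have $e(1)\in Y$. Then (10) gives $\psi'(1)=0$, again a contradiction. ∎

*Remark.* The proof also applies when $l=0$, and then gives $m$ supporting points. For an $m$-point design, $\det M$ is the product of the weights times a squared Vandermonde determinant. The points must therefore be those of the continuous optimum, with replications as nearly equal as possible. This is Salaevskii's theorem.

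## COSTS THAT REQUIRE MANY SUPPORTING POINTS

Let $m\ge2$, $l\ge1$ and $h=\min(l,n-1)$. We shall construct costs whose continuous optimum has $n$ points, and for which $h$ combinations of the constraints do not respond, to first order, to shifts of the interior points. An optimal exact design will then compensate for its rounding error by splitting $h$ of the $n$ points.

Consider a design $\xi^*$ with supporting points $-1=x_1<\dots<x_n=1$ and weights $p=(p_1,\dots,p_n)$. Write $\psi=\psi(\cdot,\xi^*)$, and define

$$\kappa_1(g)=g'(-1),\qquad \kappa_i(g)=\tfrac12g''(x_i)\quad(1<i<n),\qquad \kappa_n(g)=-g'(1),$$

$$V=\Big\{g\in P_K:\ \int g\,d\xi^*=0,\ \ g'(x_i)=0\ \text{ for }1<i<n\Big\}.$$

For given costs, let $E$ be the span of $\psi,\varphi_1,\dots,\varphi_l$, and let

$$C=\{Q\in E\cap V:\ \kappa_i(Q)\ge0,\ i=\overline{1,n}\}.$$

**LEMMA 2.** *For every $p$ in some nonempty open subset of the simplex, there are points $x_i$ and costs in $P_K$ satisfying (a), (b) and the following.*

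1. *$\Phi(\xi^*)=0$, and $\xi^*$ is the only continuous optimal design. For some $u>0$, the polynomial $q=\psi+u^T\varphi$ is nonnegative on $X$, vanishes there exactly at the $x_i$, and has all $\kappa_i(q)>0$.*

2. *The space $H_0=V\cap\operatorname{span}(\varphi_1,\dots,\varphi_l)$ has dimension $h$, and none of its nonzero members vanishes at all the $x_i$.*

3. *If $Q=\lambda\psi+v^T\varphi$ is a nonzero member of $C$, then $\lambda>0$, and $Q''<0$ at each endpoint where $Q'=0$. If $l\ge2$, then also $v>0$.*

*Proof.* Put $q_0=(1-x^2)\prod_{1<i<n}(x-x_i)^2$. Note that $l<n$ exactly when $l\le2m-2$.

*Step 1. The design.* The unconstrained optimum has equal weights at $m$ points, two of which are $\pm1$ (Hoel 1958). Its function $\psi_0$ is nonnegative and vanishes at these points. Thus $\psi_0'$ vanishes at $m-2$ interior minima and at $m-1$ maxima. Since $\psi_0'$ has degree $2m-3$, all these zeros are simple.

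If $l=1$, then $n=m$. Keep the points and take any positive weights that are not all equal. The determinant factors as in the preceding remark, so $\psi\in V$. Since $\psi(x_i)=m-1/p_i$, the polynomial $\psi$ is not a multiple of $q_0$.

If $2\le l<n$, add $n-m$ of the maxima of $\psi_0$ to the design, at first with weight zero. Consider the equations $\psi'(x_i,\xi^*)=0$, $1<i<n$, for the interior points. Their Jacobian in these points is block triangular:

- The block of the old points is $m$ times the Hessian of $-2\sum_{i<j}\ln|x_i-x_j|$, summed over old points with the endpoints fixed. It is positive definite.
- The block of the new points is diagonal, with entries $\psi_0''(x_i)<0$.

By the implicit function theorem the equations can be solved for all nearby weight vectors. For the positive ones we obtain $\psi\in V$, with $\kappa_i(\psi)<0$ at the new points.

In both of these cases (4) reads $2p_n\psi'(1)=-m(m-1)$, so $\kappa_n(\psi)>0$.

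If $l\ge n$, add $n-m$ interior points with small positive weights, one of them not a zero of $\psi_0'$. Then $\psi\notin V$.

*Step 2. The space $V_0=V\cap P_{2n-2}$.* This space has dimension $n$. Its members are described by

$$Q'(x)=q_0(x)\sum_{i=1}^n\frac{\alpha_i}{x-x_i},$$

where $\alpha_i$ is a positive multiple of $\kappa_i(Q)$. If $Q\ne0$, all $\alpha_i\ge0$, and $Q'(1)=0$, then

$$Q''(1)=q_0'(1)\sum_{i<n}\frac{\alpha_i}{1-x_i}<0.$$

The same holds at $-1$. So, with $q=q_0$, any subspace $H$ of $V_0$ containing $q$ has these properties:

(i) No nonzero $Q\in H$ has all $\kappa_i(Q)=0$.

(ii) A nonzero $Q\in H$ with all $\kappa_i(Q)\ge0$ has $Q''<0$ at each endpoint where $Q'=0$.

(iii) The members of $H$ that vanish at all the $x_i$ are the multiples of $q$.

These properties survive a small perturbation of a basis of $H$ within $V$, provided the perturbed $q$ still vanishes at the $x_i$. Indeed, the members of $V$ of norm one that violate (i) or (ii) form a compact set disjoint from $V_0$, and (iii) is a lower bound on a rank.

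*Step 3. The space $E$.* Take $q=q_0$ for even $l$, and $q=(1+\eta x)q_0$ with small $\eta>0$ for odd $l$. Then $q\in V$ has degree $K$.

If $n-2\le2m-2$, interpolation of derivatives shows that $V$ maps onto $P_K/P_{2m-2}$. If $n-2\ge2m-2$, this map is injective. In either case its rank is at least $\min(l,n)$.

Let $l<n$. Extend $\psi,q_0$ to an independent family $\psi,q_0,g_1,\dots,g_{l-1}$ in $V_0$. Perturb the $g_j$ slightly within $V$ so that $q,g_1,\dots,g_{l-1}$ are independent modulo $P_{2m-2}$. Let $H$ be the span of $\psi,q,g_1,\dots,g_{l-1}$.

Let $l\ge n$. Take a basis $q_0,g_1,\dots,g_{n-1}$ of $V_0$. Perturb the $g_j$ slightly within $V$ so that $q,g_1,\dots,g_{n-1}$ are independent modulo $P_{2m-2}$, and let $H$ be their span. Next choose generic $g_n,\dots,g_{l-1}\in P_K$ of zero mean. Then $q,g_1,\dots,g_{l-1}$ are independent modulo $P_{2m-2}$. Also $\psi,g_n,\dots,g_{l-1}$ are independent modulo $V$, because $V$ has codimension $n-2\ge l-n+1$ among the members of $P_K$ of zero mean.

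In both cases let $E$ be the span of $\psi,q,g_1,\dots,g_{l-1}$. Then

$$\dim E=l+1,\qquad E+P_{2m-2}=P_K,\qquad E\cap V=H,\qquad \dim H=h+1,$$

and $H$ satisfies (i)–(iii).

*Step 4. The costs.* By (i), the polyhedral cone $C$ contains no line. By Step 1, $-\psi\notin C$. Hence there is a linear functional $\lambda$ on $E$ that is positive on $C\setminus\{0\}$ and has $\lambda(\psi)=1$.

If $l\ge2$, then also $\psi\notin C$. By separation, some functional vanishes at $\psi$ and is positive on $C\setminus\{0\}$. Choose $l$ independent functionals $v_1,\dots,v_l$ close to it, with the same two properties. If $l=1$, choose $v_1$ with $v_1(\psi)=0$ and $v_1(q)>0$.

Let $\psi,\varphi_1,\dots,\varphi_l$ be the basis of $E$ dual to $\lambda,v_1,\dots,v_l$. Then (a) holds and $\Phi(\xi^*)=0$. Part 3 follows from (ii) and the choice of the functionals. Since $q\in C$, we can rescale it so that $q=\psi+u^T\varphi$ with $u>0$. The space $H_0=H\cap\ker\lambda$ is a complement of $q$ in $H$, so (iii) gives part 2.

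If (b) failed, some $v^T\varphi$ with $v\ge0$, $v\ne0$, would be nonnegative on $X$. It would vanish at the $x_i$ and belong to $C$, although it has $\lambda=0$. So (b) holds.

Finally, (3) gives, for every feasible $\xi$,

$$\Psi(\xi)-\Psi(\xi^*)\ge\int q\,d\xi+\sum_ju_j|\Phi_j(\xi)|+c\|M(\xi)-M(\xi^*)\|^2.\tag{11}$$

So $\xi^*$ is optimal. Any optimal design is supported on the $x_i$ and has the same moments as $\xi^*$ up to order $K$, and therefore equals $\xi^*$. ∎

**LEMMA 3.** *The cost vector of Lemma 2 has an open neighborhood $\mathcal O$ in $(P_K)^l$ with the following property. There is $N_0$ such that, for all costs in $\mathcal O$ and all $N\ge N_0$, every optimal exact design contains both endpoints and, if $l\ge2$, satisfies all the constraints with equality.*

*Proof.* Conditions (a) and (b) hold for all costs close to $\varphi$. Suppose that the conclusion fails for optimal exact designs $\xi_k$, with costs $\varphi^k\to\varphi$ and sizes $N_k\to\infty$.

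Any weak limit of $\xi_k$ is feasible for $\varphi$. By (b), $\xi^*$ is a limit of strictly feasible designs, and these remain feasible for $\varphi^k$ after rounding when $k$ is large. So any weak limit is optimal, and $\xi_k\to\xi^*$.

Along a subsequence, the functions of Lemma 1 converge to a nonzero $Q=\lambda\psi+v^T\varphi$. The supports have bounded size by Theorem 1. Hence each $x_i$ is a limit of supporting points whose numbers of measurements tend to infinity. If these points are interior, Lemma 1 gives $Q'(x_i)=0$ and $Q''(x_i)\ge0$. If they are an endpoint, it gives $\kappa_i(Q)\ge0$. Thus $Q\in C$.

Part 3 of Lemma 2 now excludes the first alternative at $x_1$ and $x_n$. So both endpoints are supporting points for large $k$. If $l\ge2$, then $v>0$, and all the constraints are active for large $k$. This contradicts the choice of $\xi_k$. ∎

**THEOREM 3.** *For all $m\ge2$ and $l\ge1$ there are fixed costs in $P_K$, satisfying (a) and (b), with the following properties. The continuous optimal design is unique and has $n$ supporting points. For infinitely many $N$, every optimal exact design of size $N$ has $\min(n+l,\,2n-1)$ supporting points.*

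*Proof.* By Theorem 2 it suffices to find $n+h$ supporting points.

*Step 1. The weights and the sizes.* Let $W=\{w\in R^n:\sum_iw_i=0\}$. We choose $p$ in the open set of Lemma 2 with the following property. For every unit vector $\bar w\in W$ there are sizes $N\to\infty$ and integer vectors $r$ with $\sum_ir_i=N$, such that $w=r/N-p$ is nonzero and

$$w/|w|\to\bar w,\qquad N^2|w|\to0.\tag{12}$$

Such $p$ exist by Baire's theorem. Indeed, fix $\bar w$ and an integer $k$. The vectors $p$ for which some $N>k$ and $r$ give $0<N^2|w|<1/k$ and $\big|w/|w|-\bar w\big|<1/k$ form an open dense set. Intersect these sets over all $k$ and a countable dense set of $\bar w$.

Take the points and costs that Lemma 2 assigns to this $p$. For $w\in W$, let $A_w$ be the functional $g\mapsto\sum_iw_ig(x_i)$ on $H_0$. The members of $H_0$ have zero mean, so by part 2 of Lemma 2 every functional on $H_0$ has this form.

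Choose $\bar w$ so that $A_{\bar w}$ is not a linear combination of fewer than $h$ of the $\kappa_i$, restricted to $H_0$. If $l=1$, then $H_0$ is spanned by $\varphi_1$, and we choose the sign so that $A_{\bar w}(\varphi_1)>0$. From now on $N$ runs through the sequence (12), and $\varepsilon=|w|$.

*Step 2. An expansion.* Suppose that the measurements of an exact design $\xi$ fall into $n$ groups, and that group $i$ consists of $r_i$ measurements tending uniformly to $x_i$. Summing over group $i$, put

$$b_i=\frac1N\sum(z-x_i),\qquad \tau_i=\frac1N\sum(z-x_i)^2\qquad(1<i<n).$$

For $i=1$ and $i=n$ put $b_i=0$ and $\tau_i=N^{-1}\sum|z-x_i|$. Taylor's formula gives, for $g\in P_K$,

$$\int g\,d(\xi-\xi^*)=\sum_i\big[w_ig(x_i)+b_ig'(x_i)+\tau_i\kappa_i(g)\big]+o(|\tau|).\tag{13}$$

Conversely, let $b=O(\varepsilon)$ with $b_1=b_n=0$, and let each $\tau_i$ lie between two positive multiples of $\varepsilon$. For large $N$ these values are realized by an exact design with group sizes $r$. An interior group needs only $r_i\ge2$ and $b_i^2N/r_i\le\tau_i$, and all the displacements are $O(\sqrt{N\varepsilon})\to0$.

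There are $b^0$, with $b_1^0=b_n^0=0$, and $\tau^0>0$ such that

$$\sum_i\big[b_i^0\varphi_j'(x_i)+\tau_i^0\kappa_i(\varphi_j)\big]<0,\qquad j=\overline{1,l}.\tag{14}$$

Otherwise separation would give $v\ge0$, $v\ne0$, with $v^T\varphi\in C$, contrary to part 3 of Lemma 2.

*Step 3. The optimal design has group sizes $r$.* By (13) and (14), the design with parameters $\Lambda\varepsilon(b^0,\tau^0)$ is feasible if $\Lambda$ is a large constant. Its criterion is $\Psi(\xi^*)+O(\varepsilon)$. By (11), any optimal exact design $\xi_N$ therefore satisfies

$$\int q\,d\xi_N=O(\varepsilon),\qquad \Phi(\xi_N)=O(\varepsilon),\qquad M(\xi_N)-M(\xi^*)=O(\sqrt\varepsilon).\tag{15}$$

Since $N\varepsilon\to0$, all its measurements approach the zeros of $q$. They form groups, of some sizes $r'$, with $\tau=O(\varepsilon)$ and $b=O(\sqrt\varepsilon)$.

The entries of $ff^T$ and the costs span $P_K$. So (15) gives $\int g\,d(\xi_N-\xi^*)=O(\sqrt\varepsilon)$ for every $g\in P_K$. Formula (13), with $r'$ in place of $r$, now gives

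$$r'/N-p=O(\sqrt\varepsilon)=o(1/N).$$

Hence $r'=r$ for large $N$.

*Step 4. The shifts are $o(\sqrt\varepsilon)$.* The space $E$ is spanned by $q$ and the costs. By (13) and (15), the functional $g\mapsto\sum_ib_ig'(x_i)$ is $O(\varepsilon)$ on $E$. Thus some $\tilde b=O(\varepsilon)$, with $\tilde b_1=\tilde b_n=0$, defines the same functional on $E$.

Fix $\eta>0$, and let $\tilde\xi$ have the parameters $(\tilde b,\tau)+\eta\varepsilon(b^0,\tau^0)$. By (13) and (14), $\Phi(\tilde\xi)\le\Phi(\xi_N)\le0$ for large $N$. Also $M(\tilde\xi)-M(\xi^*)=O(\varepsilon)$, so

$$\Psi(\tilde\xi)-\Psi(\xi^*)=\int\psi\,d\tilde\xi+O(\varepsilon^2)\le\int\psi\,d\xi_N+c_1\eta\varepsilon+o(\varepsilon),$$

where $c_1$ does not depend on $\eta$. Since $\Psi(\xi_N)\le\Psi(\tilde\xi)$, inequality (3) gives

$$c\|M(\xi_N)-M(\xi^*)\|^2\le c_1\eta\varepsilon+o(\varepsilon).$$

As $\eta$ is arbitrary, $M(\xi_N)-M(\xi^*)=o(\sqrt\varepsilon)$. By (13) and (15), $\sum_ib_ig'(x_i)=o(\sqrt\varepsilon)$ for every $g\in P_K$. Hence $b=o(\sqrt\varepsilon)$.

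*Step 5. Counting.* Suppose that infinitely many of the $\xi_N$ have fewer than $n+h$ points. Pass to a subsequence of them along which $\tau/\varepsilon\to\bar\tau$.

If $l\ge2$, then $\Phi(\xi_N)=0$ by Lemma 3, and (13) gives

$$A_{\bar w}+\sum_i\bar\tau_i\kappa_i=0\quad\text{on }H_0 .$$

If $l=1$, feasibility gives $A_{\bar w}(\varphi_1)+\sum_i\bar\tau_i\kappa_i(\varphi_1)\le0$. In either case the choice of $\bar w$ forces at least $h$ of the $\bar\tau_i$ to be positive.

An interior group concentrated at one point has $\tau_i=b_i^2N/r_i=o(\varepsilon)$. An end group contains its endpoint by Lemma 3, so it has $\tau_i=0$ if it is concentrated at one point. Hence, for large $N$, at least $h$ of the $n$ groups contain two or more distinct points. This gives $n+h$ supporting points, a contradiction. ∎

The costs and sizes in Theorem 3 are special. The next theorem gives a lower bound that holds for all large $N$ on a set of costs of positive measure.

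**THEOREM 4.** *Let $m\ge2$ and $l\ge2$. There are $N_0$ and a nonempty open set $\mathcal O\subset(P_K)^l$ of costs satisfying (a) and (b) with the following property. For almost all costs in $\mathcal O$ and all $N\ge N_0$, every optimal exact design has at least $l+2$ supporting points.*

*Proof.* Take $\mathcal O$ and $N_0$ from Lemma 3. Write the costs as $\zeta(x)-\beta$, with $\zeta(0)=0$ and $\beta\in R^l$, and fix $\zeta$. An optimal exact design contains both endpoints and satisfies $\int\zeta\,d\xi_N=\beta$.

Fix $N$, a number $S<l$ of interior supporting points, and the numbers of measurements at all the supporting points. The possible values of $\int\zeta\,d\xi_N$ then lie in a smooth image of $(-1,1)^S$, which has measure zero in $R^l$. There are only countably many such choices. So for almost all $\beta$, every optimal exact design of size $N\ge N_0$ has at least $l$ interior supporting points. Fubini's theorem completes the proof. ∎

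*Remark.* For fixed $m$ and growing $l$, the ratio $(l+2)/n$ tends to $2$. The saving of one half, which the Chebyshev condition gives for continuous designs, can thus be lost altogether, however many measurements are made.

*Example.* Without condition (a) there is no bound in terms of $m$ and $l$ alone. Let $N\ge2m-1$, and let $z_1,\dots,z_N\in(-1,1)$ be linearly independent over the rationals. Let $\xi_0$ be the uniform design on these points, and take the single cost

$$\varphi(x)=\prod_{i=1}^N(x-z_i)^2-\psi(x,\xi_0).$$

The design $\xi_0$ is feasible. By (3), an optimal exact design of size $N$ is supported on the $z_i$ and has the same information matrix as $\xi_0$. In particular it has the same mean, and rational independence forces it to equal $\xi_0$. So all $N$ measurements must be made at different points. In contrast, Theorem 1 of Gaivoronski and Fedorov (1984) provides a continuous optimum with at most $m(m+1)/2+2$ points.

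## REFERENCES

Arnold, V.I. 1986. Hyperbolic Polynomials and Vandermonde Mappings. Funct. Anal. Appl. 20:125-127.

Arutyunov, A.V. 2000. Optimality Conditions: Abnormal and Degenerate Problems. Dordrecht: Kluwer.

Constantine, K.B., Y.B. Lim, and W.J. Studden. 1987. Admissible and Optimal Exact Designs for Polynomial Regression. J. Statist. Plann. Inference 16:15-32.

Cook, D. and V. Fedorov. 1995. Constrained Optimization of Experimental Design. Statistics 26:129-178.

Dette, H. and V.B. Melas. 2011. A Note on the de la Garza Phenomenon for Locally Optimal Designs. Ann. Statist. 39:1266-1281.

Dette, H. and K. Schorning. 2013. Complete Classes of Designs for Nonlinear Regression Models and Principal Representations of Moment Spaces. Ann. Statist. 41:1260-1267.

Filová, L. and R. Harman. 2018. Ascent with Quadratic Assistance for the Construction of Exact Experimental Designs. arXiv:1801.09124.

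Gaffke, N. 1987. On D-Optimality of Exact Linear Regression Designs with Minimum Support. J. Statist. Plann. Inference 15:189-204.

Gaivoronski, A. and V. Fedorov. 1984. Design of Experiments under Constraints. WP-84-8. Laxenburg, Austria: International Institute for Applied Systems Analysis.

Harman, R., A. Bachratá, and L. Filová. 2014. Heuristic Construction of Exact Experimental Designs under Multiple Resource Constraints. arXiv:1402.7263.

Hoel, P.G. 1958. Efficiency Problems in Polynomial Estimation. Ann. Math. Statist. 29:1134-1145.

Karlin, S. and W.J. Studden. 1966. Tchebycheff Systems: With Applications in Analysis and Statistics. New York: Interscience.

Krein, M.G. and M.A. Naimark. 1981. The Method of Symmetric and Hermitian Forms in the Theory of the Separation of the Roots of Algebraic Equations. Linear and Multilinear Algebra 10:265-308. (Russian original 1936.)

McShane, E.J. 1973. The Lagrange Multiplier Rule. Amer. Math. Monthly 80:922-925.

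Salaevskii, O.V. 1966. The Problem of the Distribution of Observations in Polynomial Regression. Proc. Steklov Inst. Math. 79:146-166.

Yang, M. 2010. On the de la Garza Phenomenon. Ann. Statist. 38:2499-2524.
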